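# The hereditary graph classes with closed form G-Wishart marginal likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning in Gaussian graphical models is often confined to decomposable graphs, because their marginal likelihood has a closed form. This paper determines all hereditary classes of graphs, meaning classes closed under removal of nodes, that have this property for the G-Wishart family with shape $\delta\ge2$. If $\delta$ is an even integer, the normalizing constant and the mean are elementary functions of the scale matrix for every cycle completable graph. These graphs are the clique sums of complete and series-parallel graphs, and they include all cycles. Every other graph has an induced subgraph for which neither quantity is elementary, or even expressible by quadratures. For all remaining $\delta\ge2$, the same dichotomy holds with the decomposable graphs in place of the cycle completable ones. After $n$ observations the relevant shape is $\delta+n$. Finally, we show for each individual graph that the G-Wishart Bayes estimator of the precision matrix is a rational function if and only if the graph is decomposable.

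## 1 Introduction

A Gaussian graphical model requires the precision matrix $\Theta$ of a normal vector to vanish at the missing edges of a graph $G$ [Dempster, 1972]. Its conjugate prior is the G-Wishart distribution [Roverato, 2002]. Both the posterior probability of $G$ and the posterior mean of $\Theta$ are determined by the normalizing constant $I_G(\delta,D)$ of this distribution.

For decomposable graphs, $I_G$ is a product of powers of determinants [Dawid and Lauritzen, 1993]. This is a main reason why samplers such as that of Green and Thomas [2013] are restricted to these graphs. The junction tree expanders of Olsson et al. [2018a,b] build the graph one node at a time, and the associated sequential Monte Carlo algorithm evaluates the marginal likelihood at every stage. If the nodes may arrive in any order, the model space must contain all induced subgraphs of its members. This raises the question of how large such a space can be when a closed form is required throughout.

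For non-decomposable graphs the constant is usually estimated by simulation, following Atay-Kayis and Massam [2005]. Uhler et al. [2018] give exact representations for general graphs in terms of infinite series and differential operators. Wong et al. [2024] write the constant as a Fourier integral with one variable for each edge added in a triangulation. Both papers obtain finite formulas for a number of graphs when $D$ is the identity, but posterior inference requires a general $D$. We know of no earlier elementary formula for general $D$ that covers all cycles, and of no earlier proof that such a formula is impossible for some graph.

More is known about maximum likelihood. The estimator is a rational function exactly for decomposable graphs, see Geiger et al. [2006] for discrete models and Sturmfels and Uhler [2010] and Améndola et al. [2024] for Gaussian ones. Etingof et al. [2002] study the related question of when a Fourier transform is a product of powers of polynomials.

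This paper answers the question above for all $\delta\ge2$. When $\delta$ is not an even integer, the decomposable graphs form the largest hereditary class with a closed form. When $\delta$ is an even integer, the largest class consists of the cycle completable graphs, which Barrett et al. [1996] met in the theory of matrix completion. The formulas arise from a class of trigonometric expressions that is preserved when an edge is deleted. The impossibility results come from contracting edges until a hypergeometric function with non-solvable monodromy appears.

Section 2 fixes the notation and defines what is meant by a closed form. Section 3 constructs the formulas, and section 4 identifies graphs that have none. The characterization and its consequences for posterior inference are given in section 5 and discussed in section 6. The proofs are collected in the appendix.

## 2 Preliminaries

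### Graph theory and notation

Let $G=(V,E)$ be a simple undirected graph with $p$ nodes. A *clique* is a maximal complete set. The graph is *decomposable* if it has no induced cycle of length at least four. Its cliques can then be arranged in a junction tree, whose links define the separators. A class of graphs is *hereditary* if it contains every induced subgraph of each of its members.

We write $G-e$ and $G/e$ for the deletion and the contraction of an edge $e$. The cycle on $m$ nodes is $C_m$. The *wheel* $W_m$ consists of $C_{m-1}$ and one further node adjacent to all others, so that $W_4$ is complete. To *split* a node is to divide its neighbors into two disjoint non-empty sets and to replace it by two adjacent nodes, one joined to each set. The new edge lies in no triangle, and contracting it undoes the split.

**Definition 1** (Cycle completable graph). A graph is *cycle completable* if it is obtained from a decomposable graph $G^*$ by deleting a set of edges, none of which lies in a complete set of four nodes of $G^*$.

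This class is hereditary. It contains the decomposable graphs and the series-parallel graphs, that is, the graphs of treewidth at most two.

**Theorem 1** (Barrett et al. [1996], Johnson and McKee [1996]). *The following are equivalent.*

1. *$G$ is cycle completable.*
2. *$G$ is obtained by gluing complete graphs and series-parallel graphs along complete sets.*
3. *No induced subgraph of $G$ is a wheel $W_m$ with $m\ge5$, or is obtained from a wheel $W_m$ with $m\ge4$ by one or more splits.*

The graphs excluded in condition 3 will be called *obstructions*.

### The G-Wishart distribution

Let $M^+(G)$ be the cone of positive definite matrices $\Theta=(\theta_{uv})$ that vanish at the missing edges of $G$. For $\delta\ge2$ and positive definite $D$, put

$$I_G(\delta,D)=\int_{M^+(G)}|\Theta|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(\Theta D)\}\,d\Theta. \tag{1}$$

The integral depends only on the $N=p+|E|$ entries of $D$ on the diagonal and on the edges. We call these the *coordinates* of $D$. They range over an open convex cone $Q_G\subset\mathbb R^N$, and $I_G(\delta,\cdot)$ is holomorphic on the convex set $Q_G+i\mathbb R^N$. The mean $m_G(\delta,D)$ of the distribution has the entries

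$$(m_G)_{vv}=-2\,\frac{\partial\log I_G}{\partial D_{vv}},\qquad (m_G)_{uv}=-\frac{\partial\log I_G}{\partial D_{uv}}\quad(uv\in E). \tag{2}$$

If $G$ is decomposable, with cliques $C$ and separators $S$ counted with multiplicity, then

$$I_G(\delta,D)=\frac{\prod_C c_{|C|}\,|D_C|^{-(\delta+|C|-1)/2}}{\prod_S c_{|S|}\,|D_S|^{-(\delta+|S|-1)/2}},\qquad c_k=2^{k(\delta+k-1)/2}\,\Gamma_k\!\Big(\frac{\delta+k-1}{2}\Big). \tag{3}$$

Here $\Gamma_k$ is the multivariate gamma function and an empty separator contributes 1, see Roverato [2002].

For every graph, rescaling the rows and columns of $\Theta$ gives

$$I_G(\delta,D)=I_G(\delta,\bar D)\prod_{v\in V}D_{vv}^{-(\delta+\deg v)/2}, \tag{4}$$

where $\bar D$ is the correlation matrix of $D$. The *angle* of an edge $e=uv$ is $\varphi_e=\arccos\bar D_{uv}\in(0,\pi)$.

### Closed forms

We use the classical notions of Liouville.

**Definition 2** (Elementary and Liouvillian functions). Consider towers
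$$\mathbb C(x_1,\dots,x_N)=F_0\subset F_1\subset\dots\subset F_k,\qquad F_j=F_{j-1}(t_j),$$
of fields of meromorphic functions on a connected open subset of $\mathbb C^N$.

- The tower is *elementary* if each $t_j$ is algebraic over $F_{j-1}$, or is the exponential or a logarithm of an element of $F_{j-1}$.
- The tower is *Liouvillian* if each $t_j$ is algebraic over $F_{j-1}$, or has all its partial derivatives in $F_{j-1}$, or has all its logarithmic partial derivatives in $F_{j-1}$.

A scalar or matrix valued holomorphic function is elementary, or Liouvillian, if on some non-empty open subset of its domain all its entries lie in one such tower.

Elementary functions are Liouvillian. The wider class also allows repeated indefinite integration, and so contains the error function and the polylogarithms, for example. Our positive results concern the narrower class and our negative results the wider one.

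## 3 Closed forms beyond decomposable graphs

This section derives a formula for a cycle completable graph by starting from (3) and deleting edges one at a time. The effect of a deletion is described by the following version of the Fourier formula of Wong et al. [2024]. Let $U_e$ be the symmetric matrix with ones in the two positions of the edge $e$ and zeros elsewhere.

**Lemma 1.** *For every graph $G$, edge $e$ of $G$, $\delta\ge2$ and positive definite $D$,*

$$I_{G-e}(\delta,D)=\frac1{2\pi}\int_{-\infty}^{\infty}I_G(\delta,D+itU_e)\,dt, \tag{5}$$

*and the integral converges absolutely.*

*Proof.* See Appendix A.

The determinant of a $3\times3$ correlation matrix with angles $a,b,c$ is

$$q(a,b,c)=4\sin s\,\sin(s-a)\,\sin(s-b)\,\sin(s-c),\qquad s=\frac{a+b+c}{2}. \tag{6}$$

It enters (3) with the exponent $-(\delta+2)/2$, which is an integer exactly when $\delta$ is an even integer. In that case the singularities that matter are poles along hyperplanes in the angles, and (5) can be evaluated by residues any number of times.

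### Edge deletion steps

**Input:** An even integer $\delta\ge2$, a decomposable graph $G^*$, and a set $F$ of edges that lie in no complete set of four nodes.

**Output:** A formula for $I_{G^*-F}(\delta,D)$.

1. Write (3) for $G^*$ and a correlation matrix $D$ as $\Psi J$. Here $\Psi$ collects the factors of the cliques with at least four nodes and of the separators with at least three nodes. Express $J$ in the angles, using (6).
2. For each $e\in F$ in turn, write $\omega$ for the variable $\varphi_e$, and let $\omega_0$ be its value at a generic positive definite $D$.
   - (a) Expand $J\sin\omega=\sum_j\omega^jR_j(\omega)$, where the finitely many $R_j$ are rational functions of $e^{2\pi i\omega/T}$ for a common period $T$.
   - (b) Choose polynomials $B_j$ with $B_j(\omega+T)-B_j(\omega)=\omega^j$.
   - (c) Replace $J$ by the sum of the residues of $\sum_jB_j(\omega)R_j(\omega)$ in the interval $(\omega_0,\omega_0+T)$.
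3. Multiply by $\Psi$ and restore the diagonal of $D$ by (4).

**Example 1.** For the cycle $1,2,3,4$, add the chord $13$. One deletion gives, for a correlation matrix $D$,

$$I_{C_4}(\delta,D)=\frac{c_3^2}{2\pi c_2}\sum\operatorname{Res}\frac{\omega\,\sin^{\delta+2}\omega}{\{q(\varphi_{12},\varphi_{23},\omega)\,q(\varphi_{34},\varphi_{41},\omega)\}^{\delta/2+1}}.$$

The sum runs over the points of $(\varphi_{13},\varphi_{13}+2\pi)$ that are congruent modulo $2\pi$ to $\pm\varphi_{12}\pm\varphi_{23}$ or $\pm\varphi_{34}\pm\varphi_{41}$. If $\delta=2k$ and $D_{12}=r$ is the only non-zero correlation, the value is

$$\frac{c_3^2}{\pi c_2\,k!}\,\frac{d^k}{dw^k}\,\frac{\arcsin\sqrt w}{\sqrt{w(1-w)}}\,\bigg|_{w=r^2}.$$

Theorem 2 says that the steps can always be carried out and give the right answer.

**Theorem 2.** *Let $\delta\ge2$ be an even integer and let $G=G^*-F$ be cycle completable, with $G^*$ and $F$ as above. The edge deletion steps express $I_G(\delta,D)$ as a polynomial of degree at most $|F|$ in the angles of the edges of $G$, whose coefficients are algebraic functions of $D$. The expression is valid on all of $Q_G$, if it is read as a limit where one of its denominators vanishes. In particular, $I_G(\delta,\cdot)$ and $m_G(\delta,\cdot)$ are elementary.*

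*Proof.* See Appendix A.

## 4 Graphs without a closed form

Two operations carry a closed form from a graph to a smaller one. The first is the standard elimination of a node adjacent to all others, which changes the parity of the shape.

**Lemma 2.** *Let $G$ consist of a graph $H$ on $m$ nodes and a node $h$ adjacent to all of them. Let $d$ be the column of $D$ that links $h$ to $H$. For $\delta\ge2$,*

$$I_G(\delta,D)=2^{\delta/2}\,\Gamma(\delta/2)\,(2\pi)^{m/2}\,D_{hh}^{-(\delta+m)/2}\;I_H\big(\delta+1,\;D_H-dd^T/D_{hh}\big).$$

*Proof.* See Appendix A.

The second operation makes two adjacent variables perfectly correlated. Let $uv$ be an edge of $G$ that lies in no triangle, and let $z$ be the merged node of $G'=G/uv$. Given a matrix $D'$ indexed by the nodes of $G'$, form $D_\varepsilon$ by using the row and column of $z$ for both $u$ and $v$, and then adding $\varepsilon$ to the entry $(v,v)$.

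**Lemma 3.** *For $\delta\ge2$, locally uniformly in complex $D'$ with positive definite real part,*

$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{(\delta+1)/2}\,I_G(\delta,D_\varepsilon)=2^{(\delta+1)/2}\,\Gamma\Big(\frac{\delta+1}2\Big)\Big(\frac{2\pi}{D'_{zz}}\Big)^{1/2}I_{G'}(\delta,D').$$

*Proof.* See Appendix A.

These operations reduce every cycle of length at least four, and every obstruction, to one of two small graphs. This leads to the next theorem.

**Theorem 3.** *Let $\delta\ge2$. Neither $I_G(\delta,\cdot)$ nor $m_G(\delta,\cdot)$ is Liouvillian in the following cases.*

1. *$\delta$ is not an even integer and $G=C_m$ with $m\ge4$.*
2. *$\delta$ is an even integer and $G$ is an obstruction.*

*Proof.* See Appendix A.

## 5 Bayesian computation on hereditary model spaces

### 5.1 The characterization

The main result combines the two previous sections.

**Theorem 4.** *Let $\delta\ge2$ and let $\mathcal G$ be a hereditary class of graphs. The following are equivalent.*

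1. *$I_G(\delta,\cdot)$ is elementary for every $G\in\mathcal G$.*
2. *$m_G(\delta,\cdot)$ is elementary for every $G\in\mathcal G$.*
3. *$I_G(\delta,\cdot)$ is Liouvillian for every $G\in\mathcal G$.*
4. *Every graph in $\mathcal G$ is decomposable, or $\delta$ is an even integer and every graph in $\mathcal G$ is cycle completable.*

*Proof.* See Appendix A.

### 5.2 Posterior inference on the graph and on $\Theta$

Let $\mathbf X$ be an $n\times p$ matrix of independent zero mean observations, and let $\tilde D=D+\mathbf X^T\mathbf X$. Under the G-Wishart prior with parameters $(\delta,D)$, the marginal likelihood and the Bayes estimator are

$$f(\mathbf X\mid G)=(2\pi)^{-np/2}\,\frac{I_G(\delta+n,\tilde D)}{I_G(\delta,D)},\qquad \mathbb E[\Theta\mid G,\mathbf X]=m_G(\delta+n,\tilde D). \tag{7}$$

If $\delta$ and $n$ are even, every quantity in (7) is elementary on the whole class of cycle completable graphs. No larger hereditary class has this property. If $\delta+n$ is not an even integer, a hereditary model space on which either expression in (7) is elementary in $\tilde D$ contains only decomposable graphs. In particular, the decomposable graphs form the largest hereditary class that has closed forms at two consecutive sample sizes.

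For decomposable graphs the Bayes estimator is a rational function, by (2) and (3). This property characterizes them without any assumption of heredity.

**Theorem 5.** *Let $G$ be any graph and let $\delta\ge2$. Then $m_G(\delta,D)$ is a rational function of $D$ if and only if $G$ is decomposable.*

*Proof.* See Appendix A.

**Example 2.** Heredity cannot be dropped from Theorem 4. Add to $C_4$ two nodes that are adjacent to all other nodes. The result contains an induced $W_5$, so it is not cycle completable. Still, Lemma 2 applied twice and Theorem 2 show that its constant is elementary for even $\delta$.

Likewise, "rational" cannot be replaced by "algebraic" in Theorem 5. In the complete bipartite graph $K_{2,3}$, join the two nodes of degree three. This gives three triangles and a separator of size two with multiplicity two. For even $\delta$ the integrand in (5) is then a rational function of $t$, and the residue theorem shows that the constant is algebraic.

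## 6 Discussion and open questions

We have determined the hereditary model spaces on which G-Wishart inference with $\delta\ge2$ is available in closed form. The customary restriction to decomposable graphs is necessary if a closed form is wanted at every sample size. At even shapes it can be relaxed to admit chordless cycles of any length and arbitrary series-parallel components.

The results have three limitations. First, Theorem 4 classifies hereditary classes, and we have not classified the individual graphs with an elementary constant. We do not know whether a single non-decomposable graph can have one at two consecutive shapes. Second, the impossibility results concern $I_G$ as a function of $D$. They say nothing about particular values, such as $D=I$, or about the cost of numerical approximation. Third, we give no polynomial bound on the length of the formulas in Theorem 2, and their terms can nearly cancel close to the zeros of the denominators.

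A graph in Definition 1 is described by a junction tree together with a set of deleted edges. It would therefore be natural to extend the junction tree expanders to this representation.

## Appendix

## A Proofs

Throughout, $a=(\delta-2)/2\ge0$.

**Proof of Lemma 1.** Let $e=uv$, and let $g(s)$ be the integral of the integrand of (1) over the slice $\theta_{uv}=s$. Then
$$g(0)=I_{G-e}(\delta,D),\qquad I_G(\delta,D+itU_e)=\int e^{-its}g(s)\,ds .$$

For real $h$, put $w=e_u+\operatorname{sign}(h)e_v$, where $e_u,e_v$ are unit vectors. Adding $|h|ww^T$ to $\Theta$ maps the slice at $s$ into the slice at $s+h$. It preserves Lebesgue measure and does not decrease the determinant. Hence $g(s+h)\ge e^{-C|h|}g(s)$, where $C$ depends only on $D$.

Since $g$ is positive and integrable, it follows that $g$ is bounded and that $\log g$ is Lipschitz. Thus $g$ and $g'$ belong to $L^2$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the Fourier transform of $g$ is integrable. Fourier inversion at $s=0$ gives (5). ∎

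**Proof of Theorem 2.** For an edge set $E$, let $\mathcal A_E$ be the complex algebra of meromorphic functions of $\varphi\in\mathbb C^E$ generated by

$$\varphi_e\quad(e\in E),\qquad e^{i\langle k,\varphi\rangle},\qquad \frac1{1-\zeta e^{i\langle k,\varphi\rangle}}, \tag{8}$$

where $k\in\mathbb Q^E\setminus\{0\}$ and $\zeta$ is a root of unity. By *degree* we mean the degree in the generators $\varphi_e$.

We claim the following for the graph $H$ that remains after $l$ deletions. On correlation matrices, $I_H=\Psi J$ away from the poles of $J$, where $J\in\mathcal A_{E(H)}$ has degree at most $l$.

*The initial formula.* Every separator is properly contained in a clique, so $\Psi$ involves no edge of $F$. A clique or separator with two nodes contributes an integer power of $\sin\varphi_e$ to $J$. A clique with three nodes contributes an integer power of (6), since $\delta$ is even. This proves the claim for $l=0$.

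*The contour.* Assume the claim for $H$, and let $e$ be the next edge. Write $\varphi=(\omega,\varphi')$ with $\omega=\varphi_e$. For real $\varphi'$, the denominators that involve $\omega$ vanish only at real points

$$\omega^*(\varphi')=\langle k',\varphi'\rangle+\pi\rho, \tag{9}$$

where $k'$ and $\rho$ are rational. Modulo a common period $T$ there are finitely many such functions $\omega^*$.

Choose the angles $(\omega_0,\varphi')$ of a positive definite correlation matrix so that no denominator of $J$ vanishes and distinct functions (9) take distinct values. These conditions persist when $\varphi'$ varies in a small open set.

The cosine maps the strip $0<\operatorname{Re}\omega<\pi$ conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. The line $\cos\omega_0+i\mathbb R$ therefore lifts to a path $\gamma$ in the strip. This path meets the real axis only at $\omega_0$, and its imaginary part is unbounded in both directions. Orient it upwards. By the identity theorem, $I_H=\Psi J$ along $\gamma$. Lemma 1 gives

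$$I_{H-e}=\frac{\Psi}{2\pi i}\int_\gamma J\sin\omega\,d\omega, \tag{10}$$

and the integral converges absolutely.

*The residues.* The form of the generators (8) gives the expansion $J\sin\omega=\sum_j\omega^jR_j(\omega)$ of step 2(a). Fix $\varphi'$. At either end of $\gamma$, each non-zero $R_j$ is asymptotic to a constant times $e^{i\lambda_j\omega}$ with $\lambda_j$ real. The terms $\omega^jR_j$ thus have pairwise different orders of magnitude, and one of them dominates. Absolute convergence of (10) forces this term to decay exponentially. Hence every $R_j$ decays exponentially as $|\operatorname{Im}\omega|\to\infty$, uniformly in $\operatorname{Re}\omega$.

Periodicity and the residue theorem now give

$$\int_\gamma\omega^jR_j\,d\omega=\int_{\gamma+T}B_jR_j\,d\omega-\int_\gamma B_jR_j\,d\omega=2\pi i\sum_{\omega_0<\omega^*<\omega_0+T}\operatorname*{Res}_{\omega=\omega^*}B_jR_j .$$

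So step 2(c) computes $I_{H-e}/\Psi$.

*Closure.* On the small open set of $\varphi'$, the list of functions (9) with values in $(\omega_0,\omega_0+T)$ is fixed. Let $\omega^*$ be one of them.

A denominator that vanishes identically on $\omega=\omega^*(\varphi')$ equals $1-e^{ik_e(\omega-\omega^*)}$. Its reciprocal has a Laurent series in $\omega-\omega^*$ with constant coefficients. Every other denominator becomes, at $\omega=\omega^*(\varphi')$, either a non-zero constant or a denominator of type (8) in $\varphi'$. The Taylor coefficients at $\omega^*$ of all remaining factors therefore lie in $\mathcal A_{E(H-e)}$, and so does the residue. Since $B_j$ has degree $j+1$, the degree increases by at most one.

We have proved the claim for $H-e$ on an open set. The set of admissible angle vectors is connected, being homeomorphic to a convex slice of $Q_{H-e}$. After clearing denominators, the identity extends to this whole set by analyticity. This completes the induction.

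Finally, $e^{i\varphi_e}=\bar D_e+i(1-\bar D_e^2)^{1/2}$, the factor $\Psi$ and the factor in (4) are algebraic in $D$, and $i\varphi_e$ is a logarithm of an algebraic function. Thus $I_G$ has the stated form and is elementary. The fields of an elementary tower are closed under differentiation, so $m_G$ is elementary by (2). ∎

**Proof of Lemma 2.** Let $b\in\mathbb R^m$ be the column of $\Theta$ that links $h$ to $H$, and put $\sigma=\theta_{hh}-b^T\Theta_H^{-1}b$. The variables $(\Theta_H,b,\sigma)$ range over $M^+(H)\times\mathbb R^m\times(0,\infty)$. The Jacobian is one and $|\Theta|=\sigma|\Theta_H|$.

The integral over $\sigma$ equals $\Gamma(\delta/2)(2/D_{hh})^{\delta/2}$. The Gaussian integral over $b$ equals
$$(2\pi/D_{hh})^{m/2}\,|\Theta_H|^{1/2}\exp\{d^T\Theta_Hd/(2D_{hh})\}.$$
Integrating over $\Theta_H$ gives the formula. ∎

**Proof of Lemma 3.** Substitute $x_u=x_z$ and $x_v=x_z+w$ in the quadratic form of $\Theta$. It becomes

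$$x^T\Theta'x+2w\,(be_z+c)^Tx+Mw^2,$$

where $x$ is now indexed by the nodes of $G'$ and

$$M=\theta_{vv},\qquad b=\theta_{uv}+\theta_{vv},\qquad \theta'_{zz}=\theta_{uu}+2\theta_{uv}+\theta_{vv}.$$

As $u$ and $v$ have no common neighbor, every other free entry of $\Theta$ equals exactly one free entry of $\Theta'$. The vector $c$ has $c_j=\theta'_{zj}$ at the neighbors $j\ne u$ of $v$ and vanishes elsewhere. The map $\Theta\mapsto(\Theta',b,M)$ is therefore a linear bijection that preserves Lebesgue measure. Moreover,

$$\operatorname{tr}(\Theta D_\varepsilon)=\operatorname{tr}(\Theta'D')+\varepsilon M,\qquad |\Theta|=M\,\big|\Theta'-(be_z+c)(be_z+c)^T/M\big|.$$

Let $|A|_+^a$ denote $|A|^a$ if $A$ is positive definite, and zero otherwise. Put $M=\mu/\varepsilon$, $b=s\sqrt M$ and $h=se_z+c\sqrt{\varepsilon/\mu}$. Then

$$\varepsilon^{(\delta+1)/2}I_G(\delta,D_\varepsilon)=\int_0^\infty\!\!\int_{\mathbb R}\int_{M^+(G')}\mu^{(\delta-1)/2}e^{-\mu/2}\,|\Theta'-hh^T|_+^a\,e^{-\operatorname{tr}(\Theta'D')/2}\,d\Theta'\,ds\,d\mu .$$

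Since $h_z=s$, we have $|\Theta'-hh^T|_+^a\le|\Theta'|^a\,\mathbf 1\{s^2<\theta'_{zz}\}$. This gives an integrable majorant, locally uniformly in $D'$. By dominated convergence, $h$ may be replaced by $se_z$ in the limit. The substitution $\Theta''=\Theta'-s^2e_ze_z^T$ then separates the three integrals and gives the stated value. ∎

**Proof of Theorem 3.** If $m_G$ is Liouvillian then so is $I_G$, by (2). If $I_G$ is Liouvillian, then by Lemmas 4 and 5 of Appendix B it is solvable in every coordinate, in the sense of Definition 3. Call the pair $(G,\delta)$ *solvable* if $I_G(\delta,\cdot)$ is solvable in every edge coordinate. It suffices to show that the pairs in the theorem are not solvable.

*(a) If $(G,\delta)$ is solvable and $uv$ lies in no triangle, then $(G/uv,\delta)$ is solvable.*

Replace the coordinates $D_{uv}$ and $D_{vv}$ by $\eta=D_{uv}-D_{uu}$ and $\varepsilon=D_{vv}-D_{uu}$. This does not affect the derivatives with respect to the other edge coordinates, and these are the edge coordinates of $G/uv$. Apply Lemma 6 first to the restriction $\eta=0$ and then to the limit in Lemma 3. The factor in front of $I_{G/uv}$ in that limit does not depend on the edge coordinates.

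*(b) If $(W_m,\delta)$ is solvable, then $(C_{m-1},\delta+1)$ is solvable.*

By Lemma 6 we may restrict to $D_{hh}=1$ and $d=0$, one coordinate at a time. Now apply Lemma 2.

*(c) Two small graphs.*

Consider the cycle $1,2,3,4$. Let $D$ have unit diagonal, $D_{12}=r$, and no other non-zero correlations. Add the chord $13$ and use (3) and (5). With $\beta=(\delta+2)/2$, we find that $I_{C_4}(\delta,D)$ is a positive constant times

$$\int_{-\infty}^\infty(1+t^2)^{-1/2}(1-r^2+t^2)^{-\beta}\,dt=\mathrm B(\tfrac12,\beta)\;{}_2F_1(\beta,\beta;\beta+\tfrac12;r^2), \tag{11}$$

where $\mathrm B$ is the beta function. The equality follows by expanding in powers of $r^2$ and using $\int(1+t^2)^{-\beta-j-1/2}\,dt=\mathrm B(\frac12,\beta+j)$. By Lemmas 6 and 7, $(C_4,\delta)$ is not solvable unless $\delta$ is an even integer.

Let $\widehat W$ be the graph obtained from $W_4$ by one split. It is the complete graph on $\{1,2,3,5\}$ with the edge $13$ subdivided by the node $4$. Adding $13$ gives the cliques $\{1,2,3,5\}$ and $\{1,3,4\}$. The same choice of $D$ leads to (11) with $\beta=(\delta+3)/2$. Hence $(\widehat W,\delta)$ is not solvable when $\delta$ is an even integer.

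*(d) Conclusion.*

By (a) and (c), no pair $(C_m,\delta)$ with $m\ge4$ is solvable unless $\delta$ is an even integer. This is case 1.

Now let $\delta$ be an even integer. By (b), $(W_m,\delta)$ is not solvable for $m\ge5$. Undoing splits in reverse order reduces any other obstruction to such a wheel or to $\widehat W$. Each step contracts an edge that lies in no triangle, so (a) gives case 2. ∎

**Proof of Theorem 4.** Formula (2) shows that 1 implies 2 and that 2 implies 3. Formula (3) and Theorem 2 show that 4 implies 1.

Suppose that 4 fails. If $\delta$ is not an even integer, then $\mathcal G$ contains a non-decomposable graph, and by heredity it contains some $C_m$ with $m\ge4$. If $\delta$ is an even integer, then $\mathcal G$ contains an obstruction, by Theorem 1 and heredity. In both cases 3 fails by Theorem 3. ∎

**Proof of Theorem 5.** Only necessity remains to be shown. Suppose that $m_G$ is rational and that $1,\dots,m$ is an induced cycle with $m\ge4$.

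Restrict $D$ to the slice with unit diagonal, entries $x=(x_1,\dots,x_m)$ on the consecutive edges of the cycle, and zeros on all other edges. Let $Q$ be the open set of those $x$ that give a point of $Q_G$, and let $\psi(x)=\log I_G$.

A rational function that is analytic on an open set remains rational on any hyperplane meeting this set. Indeed, if its reduced denominator vanished on the hyperplane, then so would its numerator. Hence $\partial\psi/\partial x_j=P_j/S_j$ on $Q$, with coprime polynomials $P_j$ and $S_j$.

We use the hypersurface of planar configurations of the cycle, see Sturmfels and Uhler [2010]. It is parametrized by

$$\chi(t)=\big(\cos t_1,\dots,\cos t_{m-1},\cos(t_1+\dots+t_{m-1})\big),\qquad t\in\mathbb R^{m-1}.$$

Since $\chi$ is analytic, the polynomials that vanish on its image form a prime ideal. The components of $\chi$ generate a field of transcendence degree $m-1$. The ideal is therefore generated by one irreducible polynomial $Z$.

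The image of $\chi$ meets $Q$. For even $m$, take all $t_j=\pi/2$, which gives $x=0$. For odd $m$, take $t_1=t_2=\pi/4$ and all other $t_j=\pi/2$. This gives $x=(2^{-1/2},2^{-1/2},0,\dots,0)$, which has a positive definite completion with $D_{13}=1/2$.

If $Z$ divided $S_j$, then $P_j\circ\chi$ would vanish on the non-empty open set $\chi^{-1}(Q)$, and hence everywhere. Then $Z$ would also divide $P_j$, which is impossible. We can therefore choose $t$ with all $t_j>0$ and $\sum_jt_j<\pi$ such that no $S_j$ vanishes at $x^*=\chi(t)$. The gradient of $\psi$ is then bounded near $x^*$.

Let $D^*$ be the point of the slice given by $x^*$. It has a positive semidefinite completion, in which the cycle is represented by unit vectors in a plane. So $sx^*\in Q$ for $0\le s<1$. It has no positive definite completion, because the triangle inequality for angles is strict for linearly independent vectors.

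Thus $D^*$ lies on the boundary of $Q_G$. A supporting hyperplane gives a non-zero positive semidefinite $\Theta_0$ that vanishes at the missing edges of $G$ and has $\operatorname{tr}(\Theta_0D^*)=0$. If $K$ is a small closed ball in $M^+(G)$, the integrand of (1) at $D^*$ is bounded away from zero on $K+[0,\infty)\Theta_0$. This set has infinite volume. By Fatou's lemma, $\psi(sx^*)\to\infty$ as $s\uparrow1$, which contradicts the bound on the gradient. ∎

## B Auxiliary results on linear differential equations

**Definition 3** (Solvable function). A holomorphic function $f$ of $x\in\mathbb C^N$ is *solvable in $x_j$* if, on some non-empty open set,

$$(\partial-r_1)\cdots(\partial-r_l)f=0,\qquad \partial=\partial/\partial x_j, \tag{12}$$

for some algebraic functions $r_1,\dots,r_l$ of $x$.

The next lemma is an instance of the dimension count of Bernstein [1972].

**Lemma 4.** *For every graph $G$, $\delta\ge2$ and coordinate $x_j$, the function $I_G(\delta,\cdot)$ is annihilated by a non-zero linear differential operator in $\partial/\partial x_j$ with coefficients in $\mathbb C[x]$.*

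*Proof.* Choose linear coordinates $\xi\in\mathbb R^N$ for $\Theta$ such that $\frac12\operatorname{tr}(\Theta D)=\langle\xi,x\rangle$, and put $\Delta(\xi)=|\Theta|$. Regard $a$ as an indeterminate.

For $l+|\mu|\le k$ we have $\partial_\xi^\mu(\xi_j^l\Delta^a)=P\Delta^{a-k}$, where $P\in\mathbb C[a][\xi]$ has degree at most $k(p+1)$ in $\xi$. The number of pairs $(l,\mu)$ grows like $k^{N+1}$. The polynomials $P$ span a space of dimension $O(k^N)$ over $\mathbb C(a)$. For large $k$ there is therefore a relation

$$\sum_{l,\mu}c_{l\mu}(a)\,\partial_\xi^\mu(\xi_j^l\Delta^a)=0,$$

with polynomials $c_{l\mu}$ that have no common root.

For $a>k$, multiply by $e^{-\langle\xi,x\rangle}$ and integrate by parts over $M^+(G)$. There are no boundary terms, since $\Delta$ vanishes on the boundary. We obtain

$$\sum_{l,\mu}c_{l\mu}(a)\,x^\mu(-\partial/\partial x_j)^l\,I_G(2a+2,x)=0 .$$

The left side is holomorphic in $a$ for $\operatorname{Re}a>0$ and continuous as $a\downarrow0$. The identity thus holds for all $a\ge0$, and the operator is non-zero for each $a$. ∎

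The following is a classical fact, proved here by the valuation method of Rosenlicht [1973].

**Lemma 5.** *Let $f\neq0$ be Liouvillian and let $Lf=0$, where $L$ is a non-zero operator in $\partial=\partial/\partial x_j$ with algebraic coefficients. Then $L=L_1(\partial-r)$ with $r$ algebraic, and $f$ is solvable in $x_j$.*

*Proof.* Take $L$ monic, of order $k$. Replace each field of the tower by its algebraic closure. The element $u=\partial f/f$ satisfies the Riccati equation of $L$. This equation has coefficients in the bottom field, and it states that $u^k$ is a polynomial of total degree less than $k$ in $u,\partial u,\partial^2u,\dots$

We show that the existence of a solution passes down the tower. Suppose that a solution $u$ is algebraic over $F(t)$. Here $F$ is algebraically closed, $t$ is transcendental over $F$, and either $\partial t\in F$ or $\partial t/t\in F$. Expand $u$ as a Puiseux series in decreasing powers of $t$, with coefficients in $F$.

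The derivation acts termwise and does not raise the degree in $t$. If $u$ had positive degree, the term $u^k$ could not be cancelled. So $u$ has degree at most zero. On series of degree at most zero, taking the constant term is a ring homomorphism that commutes with $\partial$. The constant term of $u$ is therefore a solution in $F$.

At the bottom of the tower we reach an algebraic solution $r$, and this means that $L=L_1(\partial-r)$. The function $(\partial-r)f$ is Liouvillian and is annihilated by $L_1$. Induction on $k$ gives (12). ∎

**Lemma 6.** *Let $f(\varepsilon,y)$ be holomorphic on a connected open set that contains $(0,\varepsilon_0)\times Y$, where $Y$ is open and non-empty, and let $f$ be solvable in $y_1$. Suppose that $h(\varepsilon)f(\varepsilon,\cdot)\to g$ locally uniformly on $Y$ as $\varepsilon\downarrow0$, for some scalars $h(\varepsilon)$. Then $g$ is solvable in $y_1$. In particular, solvability in one coordinate is preserved when another coordinate is fixed at a value attained in the domain.*

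*Proof.* All branches of the $r_j$ in (12) are holomorphic outside the zero set of a polynomial $\varepsilon P(\varepsilon,y)$ with $P(0,\cdot)\ne0$. Removing this set leaves the domain of $f$ connected. By analytic continuation, (12) holds with suitable branches near every remaining point.

Shrink $Y$ to a ball, and decrease $\varepsilon_0$, so that $P$ has no zero with $|\varepsilon|<\varepsilon_0$ and $y\in Y$. Then (12) holds on $(0,\varepsilon_0)\times Y$. Each $r_j$ has a convergent Puiseux expansion in $\varepsilon$ there, with coefficients holomorphic on $Y$.

Let $k_j\ge0$ be the order of the pole of $r_j$ in $\varepsilon$, and let $\rho_j(y)=\lim_{\varepsilon\downarrow0}\varepsilon^{k_j}r_j$. Taking the lowest order terms in $\varepsilon$ of a polynomial equation for $\varepsilon^{k_j}r_j$ shows that $\rho_j$ is algebraic. The operator $\varepsilon^{k_j}(\partial-r_j)$ tends to $\partial-\rho_j$ if $k_j=0$. If $k_j>0$, it tends to multiplication by the non-zero function $-\rho_j$.

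Locally uniform convergence of holomorphic functions implies convergence of their derivatives. Hence the product of the limiting operators annihilates $g$. The multiplications can be moved to the left by the rule $(\partial-r)\rho=\rho\,(\partial-r+\rho^{-1}\partial\rho)$ and then cancelled. This gives (12) for $g$. ∎

**Lemma 7.** *If $\beta>0$ is not an integer, the function $r\mapsto{}_2F_1(\beta,\beta;\beta+\frac12;r^2)$ is not solvable.*

*Proof.* In one variable, (12) can be solved by successive integrations. If the function were solvable, then ${}_2F_1(\beta,\beta;\beta+\frac12;w)$ would be a Liouvillian function of $w$. By Lemma 5, its hypergeometric equation would have a non-zero solution $y$ with $y'/y$ algebraic. The line $\mathbb Cy$ would then have a finite orbit under the monodromy group.

The two exponents at infinity both equal $\beta$, so the local monodromy there is a non-trivial Jordan block. The only line with a finite orbit under such a matrix is its eigenline. Hence the orbit of $\mathbb Cy$ consists of this single line, and the monodromy group is reducible.

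However, the equation with parameters $(a_1,a_2;c)$ has irreducible monodromy whenever none of $a_1,a_2,c-a_1,c-a_2$ is an integer [Beukers and Heckman, 1989]. Here these numbers are $\beta,\beta,\frac12,\frac12$, which is a contradiction. ∎
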